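\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Sharp covariance conditions for the white noise limit of
Schr\"odinger operators based on associated random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a centred, non-constant, stationary associated field $\{X_j, j\in\Z^d\}$, $d=2,3$, and let $u(r)$ be the sum of its covariances at distance at least $r$. We prove that the Dirichlet operator $-\Delta+N^{d/2}X_{\lfloor Nx\rfloor}$ on a bounded domain, shifted by suitable constants, converges in law to the Anderson Hamiltonian with white noise potential. For $d=2$ we assume a moment of order $p>2$ and $u(r)=o(\log^{-2}r)$. For $d=3$ we assume a moment of order $p\in(6,\infty]$ and $u(r)=o(r^{-6p/(p-6)})$. For bounded fields, $o$ cannot be replaced by $O$ in either dimension. For $d=3$ the exponent cannot be lowered for any $p$. In particular, Newman's condition of summable covariances does not suffice.
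\end{abstract}

\noindent\textbf{Keywords}: {\it Associated random variables; Degenerate U-statistics; Invariance principle; Anderson Hamiltonian; Renormalization.}

\section{Introduction}

We determine how fast the covariances of an associated random field must decay to guarantee that a Schr\"odinger operator built from it has the same limit as one built from Gaussian noise. The eigenvalues of this operator are nonlinear statistics of the field that are not approximated by their linear parts. Our assumptions concern only one marginal moment and the covariance function. The notion of dependence is the following.

\begin{definition}[\citealp{EPW}]
A family of real random variables is \emph{associated} if any two bounded coordinate-wise nondecreasing functions of finitely many of its members have nonnegative covariance.
\end{definition}

Examples include nondecreasing functions of independent variables and the spins of ferromagnetic Ising models.

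Throughout, $d\in\{2,3\}$ and $\{X_j,j\in\Z^d\}$ is strictly stationary and associated, with $EX_0=0$. The function $f:\R\to\R$ is $1$-Lipschitz, not necessarily monotone, and $Ef(X_0)=0$. Put
\[
u(r)=\sum_{|j|_\infty\ge r}\Cov(X_0,X_j),\qquad
\sigma^2=\sum_j\Cov(f(X_0),f(X_j)),\qquad
\xi_N(x)=N^{d/2}f(X_{\lfloor Nx\rfloor}).
\]
Fix a bounded domain $D\subset\R^d$. For bounded $V$, let $H[V]=-\Delta+V$ on $L^2(D)$ with Dirichlet boundary conditions. Our hypothesis is
\begin{equation}\label{A}
\begin{array}{lll}
d=2:&\|X_0\|_p<\infty\text{ for some }p\in(2,\infty],&u(r)=o(\log^{-2}r);\\[2pt]
d=3:&\|X_0\|_p<\infty\text{ for some }p\in(6,\infty],&u(r)=o(r^{-6p/(p-6)}).
\end{array}
\end{equation}
The last exponent is $6$ when $p=\infty$. Under \eqref{A} and $\sigma^2>0$, Theorem \ref{main} gives constants $C_N$ such that $H[\xi_N]+C_N$ converges in law to the white noise Anderson Hamiltonian. Theorem \ref{sharp} shows that the decay rates are sharp in the sense described in the abstract.

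We turn to earlier work. If $u(0)<\infty$, linear statistics of $\xi_N$ converge to those of white noise \citep{N80,N83}. For associated sequences, \citet{GD} obtain a central limit theorem for U-statistics with differentiable kernels. They trade moments against covariance decay to show that the degenerate terms of Hoeffding's decomposition are negligible. This raises the question of what moments and covariances can say when the degenerate terms survive.

The operator $H[\xi_N]$ is a natural test. The $k$th term in the formal perturbation series of its lowest eigenvalue is a weighted V-statistic with kernel $x_1\cdots x_k$. Up to a factor, this is the top Hoeffding component of the central moment estimators studied by Garg and Dewan. Now, however, the weights are singular on the diagonals, terms of every degree contribute, and the first few have divergent means. This difficulty is absent in dimension one. There the operator is a continuous function of the partial sum process, so the invariance principle of \citet{NW} applies.

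The limit operator was constructed by \citet{AC} for $d=2$, by \citet{L} and \citet{GUZ} for $d=3$, and by \citet{MZ} on general domains. Invariance principles for two-dimensional lattice models with independent or martingale difference potentials are due to \citet{CGP} and \citet{MP}. General results on singular equations with dependent noise assume bounds on higher cumulants \citep{CH,HS17} or a spectral gap inequality \citep{LOTT,HS24}. We know of no earlier result in which covariance decay is the only quantitative assumption on the dependence.

Section \ref{s2} collects definitions and comparison inequalities. Section \ref{s3} proves the limit theorem, without expanding in the potential. Section \ref{s4} gives applications and the counterexamples.

\section{Preliminaries}\label{s2}

This section requires only $u(0)<\infty$.

\begin{definition}[\citealp{N84}]
For real functions $g,\tilde g$ of several variables, $g\ll\tilde g$ means that $\tilde g+g$ and $\tilde g-g$ are nondecreasing in each variable.
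\end{definition}

\begin{lemma}[\citealp{N84}]\label{newman}
If $Y$ is associated, $g_1\ll\tilde g_1$ and $g_2\ll\tilde g_2$, then
$|\Cov(g_1(Y),g_2(Y))|\le\Cov(\tilde g_1(Y),\tilde g_2(Y))$, provided the four variables are square integrable.
\end{lemma}

For $k\in L^1\cap L^2(\R^d)$ write
\[
k_j=N^{d/2}\int_{(j+[0,1)^d)/N}k,\qquad Z(k)=\sum_jk_jX_j .
\]
Then $\sum_jk_j^2\le\|k\|_2^2$. By Lemma \ref{newman}, both $Z(k)$ and $\int k\xi_N$ have variance at most $u(0)\|k\|_2^2$.

\begin{lemma}[\citealp{N80,N83}]\label{clt}
As $N\to\infty$, $\int k\xi_N$ and $Z(k)$ converge in law to centred normal variables with variances $\sigma^2\|k\|_2^2$ and $u(0)\|k\|_2^2$. Their variances converge as well.
\end{lemma}

The cited theorems concern sums over disjoint cubes, and thus cover step functions $k$. The variance bound extends them to general $k$.

\begin{definition}
Let $k\ge0$. A statistic $T=T(X)$ is \emph{$k$-Lipschitz} if
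$|T(X)-T(\tilde X)|\le\sum_jk_j|X_j-\tilde X_j|$ for all configurations $X,\tilde X$. It suffices that $|T(X)-T(\tilde X)|\le\int k|\xi_N-\tilde\xi_N|$.
\end{definition}

Put $\phi_t(x)=(|x|-t)_+^2$ for $t\ge0$. The next lemma contains two convex order comparisons in the spirit of \citet{CV}. Part (ii) rests on the identity that \citet[Lemma 3.1]{GD} iterate.

\begin{lemma}\label{convex}
(i) If $T$ is $k$-Lipschitz, then $E\phi_{2t}(T-ET)\le4E\phi_t(Z(k))$. In particular, $\Var T\le4u(0)\|k\|_2^2$.

(ii) Let $U_1,\dots,U_n$ be associated and square integrable, and let $U_1^*,\dots,U_n^*$ be independent with the same marginals. Then
\[
E\phi_t\Big(\sum U_i\Big)\le E\phi_t\Big(\sum U_i^*\Big)+2\sum_{i<j}\Cov(U_i,U_j).
\]
\end{lemma}

\begin{proof}
(i) By approximation in $L^2$ we may suppose that only finitely many $k_j$ are nonzero. Let $\phi=\phi_{2t}$. The centred variables $A_\pm=Z(k)\pm(T-ET)$ are nondecreasing in $X$. Convexity and association give
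\[
E\phi(2Z(k))\ge E\phi(A_\pm)+E[\phi'(A_\pm)A_\mp]\ge E\phi(A_\pm).
\]
Since $\phi$ is even and convex, $\phi(T-ET)\le\frac12(\phi(A_+)+\phi(A_-))$.

(ii) Let $(S,U)$ be associated and let $(S',U')$ be an independent copy. For any $b\in\R$, the alternating sum of the four values $\phi_t(b+s+v)$, $s\in\{S,S'\}$, $v\in\{U,U'\}$, equals
\[
\iint(1_{S>s}-1_{S'>s})(1_{U>v}-1_{U'>v})\,\phi_t''(b+s+v)\,ds\,dv .
\]
Take expectations and use $\phi_t''\le2$ and $\Cov(1_{S>s},1_{U>v})\ge0$. This gives
\[
E\phi_t(b+S+U)-E\phi_t(b+S+U')\le2\Cov(S,U).
\]
Now replace $U_n,U_{n-1},\dots$ by independent copies, one at a time.
\end{proof}

For a self-adjoint operator $H$ on $L^2(D)$ that is bounded below and has compact resolvent, let $\lambda_1(H)\le\lambda_2(H)\le\cdots$ be its eigenvalues. Such operators form a separable metric space under
\[
\dist(H,H')=\|(H+i)^{-1}-(H'+i)^{-1}\|+|\lambda_1(H)-\lambda_1(H')|.
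\]
Fix a smooth radial probability density $\vartheta$ supported in the unit ball. Put $\vartheta_\rho=\rho^{-d}\vartheta(\cdot/\rho)$, and let $\vartheta_0$ be the unit mass at $0$.

\begin{lemma}[\citealp{L,MZ}]\label{limit}
Let $\xi$ be white noise on $\R^d$ and $\sigma>0$. There are constants $b_\rho$ and a random operator $\mathcal H_\sigma$ such that $\dist(H[\sigma\xi*\vartheta_\rho]+b_\rho,\mathcal H_\sigma)\to0$ in probability as $\rho\to0$.
\end{lemma}

The operator $\mathcal H_\sigma$ is the \emph{Anderson Hamiltonian}. General $\sigma$ reduces to $\sigma=1$ by dilating $D$.

\section{Asymptotic distribution of the operator}\label{s3}

The result of this section is Theorem \ref{main}, which we reach through five lemmas. The idea is to encode $H[\xi_N]$ by a continuous function $w$ that solves a nonlinear elliptic equation. A penalty term keeps $w$ bounded, and this makes $w(x)$ a Lipschitz statistic of the field. We then show that the penalty is unlikely to act on $D$, and that $w$ hardly changes when $\xi_N$ is mollified.

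Assume \eqref{A}. A \emph{scale} is a number $\ell=2^{-n}\in[1/N,1]$. Constants $C$ may depend on the law of $X$, on $f$ and $D$, and on the balls and exponents under discussion. They never depend on $N$, $\ell$ or $\rho$.

\begin{lemma}\label{max}
There are numbers $\pi_{N,\ell}\ge0$ with $\sum_\ell\pi_{N,\ell}\to0$ as $N\to\infty$, the sum being over scales, such that the following holds. Let $T_1,\dots,T_n$, $n\le A\ell^{-d}$, be statistics, each of which is $k$-Lipschitz for some $k$ with $\|k\|_\infty\le A\ell^{2-d}$ and $\|k\|_1\le A\ell^2$. Then for every $q\ge1$,
\begin{equation}\label{maxeq}
E\Big(\max_i|T_i-ET_i|-\ell^{1/3}\Big)_+\le C(A,q)\,(\ell^q+\pi_{N,\ell}).
\end{equation}
\end{lemma}

\begin{proof}
Fix one such $k$. Then $\|k\|_2^2\le C\ell^{4-d}\le C\ell$. Let $h>0$, let $r\ge1$ and $m\ge2$ be integers, and put $\tau(h)=E\phi_h(X_0)$. Write $X_j=X_j'+X_j''$, where $X_j'$ is $X_j$ truncated at $\pm h$ and then centred. Both parts are nondecreasing $1$-Lipschitz functions of $X_j$, so their covariances lie between $0$ and those of $X$. Hence
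\[
\Var\sum_jk_jX_j''\le C\ell^{4-d}\big(r^d\tau(h)+u(r)\big).
\]

Tile $\Z^d$ by cubes of side $r$, and colour them with $2^d$ colours so that cubes of the same colour are more than $r$ apart. For one colour, let $U_i$ be the sums of $k_jX_j'$ over its cubes. These variables are associated and centred, and
\[
|U_i|\le b:=C\ell^{2-d}N^{-d/2}hr^d,\qquad
\sum_i\Var U_i\le v:=C\ell,\qquad
\sum_{i<j}\Cov(U_i,U_j)\le C\ell^{4-d}u(r).
\]
For $s\ge mb$ the summands are bounded by $s/m$. The inequality of \citet{Be} therefore gives
\[
P\Big(\Big|\sum U_i^*\Big|>s\Big)\le2(emv/s^2)^m .
\]
Take $t=\frac12\ell^{1/3}+2^dmb$. Integrating this bound yields $E\phi_{t/2^d}(\sum U_i^*)\le C\ell^{m/3}$. Apply Lemma \ref{convex}(ii), which extends to these series by convergence in $L^2$. Adding the contributions of the colours and of $X''$, we obtain
\[
E\phi_t(Z(k))\le C\ell^{m/3}+C\ell^{4-d}\big(r^d\tau(h)+u(r)\big).
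\]
The left side of \eqref{maxeq} is at most $2^{d+1}mb+(\sum_iE\phi_{2t}(T_i-ET_i))^{1/2}$. Use Lemma \ref{convex}(i) and take $m\ge6q+3d$. We get the bound $C(\ell^q+\ell^{2-d}\Theta_N)$, where
\[
\Theta_N=\inf_{h,r}\Big\{N^{-d/2}hr^d+\big(r^d\tau(h)+u(r)\big)^{1/2}\Big\}.
\]
For finite $p$ we have $\tau(h)\le Ch^{2-p}$.

Let $d=2$. We may suppose $p<\infty$. Taking $h=N^{1/2}$ and $r=\lceil N^\alpha\rceil$ with $\alpha>0$ small gives $\Theta_N=o(1/\log N)$. There are $O(\log N)$ scales, so $\pi_{N,\ell}=\Theta_N$ will do.

Let $d=3$. Define $\ell_*$ by $N^{3/2}\ell_*^{2-3/p}=1$, and put $r_*=N\ell_*$ and $h_*=\ell_*^{-3/p}$. Then $r_*\to\infty$, and for finite $p$,
\[
N^{-3/2}h_*r_*^3=\ell_*,\qquad r_*^3h_*^{2-p}=r_*^{-6p/(p-6)}=\ell_*^2 .
\]
Take $h=h_*$ and $r=\lceil\delta r_*\rceil$, and let $\delta\to0$ after $N\to\infty$. This shows that $\Theta_N=o(\ell_*)$. For $p=\infty$ the same conclusion follows with $h=\|X_0\|_\infty$, since $\tau(h)=0$.

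Comparison with an independent copy of $X$ also gives $\|T_i-ET_i\|_p\le2\|X_0\|_p\sum_jk_j\le CN^{3/2}\ell^2$. Hence $E\max_i|T_i-ET_i|\le C(\ell/\ell_*)^{2-3/p}$. We may therefore take
\[
\pi_{N,\ell}=\min\{\Theta_N/\ell,\ (\ell/\ell_*)^{2-3/p}\}.
\]
The sum over scales is at most $C\delta+C\Theta_N/(\delta\ell_*)$ for every $\delta\in(0,1)$, so it tends to $0$.
\end{proof}

The next lemma is deterministic. Let $\mathcal C$ be the class of bounded functions on $\R^d$ with bounded Laplacian. Its members have bounded continuous gradients and belong to $W^{2,s}_{\rm loc}$ for all $s<\infty$. For $a\in C^1_b$ with $a\ge1/2$, put $L_az=a^{-1}\dv(a\nabla z)$. If $\kappa\ge0$ and $F$ are bounded and measurable, the equation
\begin{equation}\label{lin}
(\ell^{-2}+\kappa-L_a)z=F\quad\text{on }\R^d
\end{equation}
has a unique solution in $\mathcal C$, and $F\ge0$ implies $z\ge0$. These standard facts follow from \citet[Theorems 9.1, 9.11, 9.15]{GT}, by exhaustion with balls and comparison with $\cosh(\eps|x|)$ for small $\eps$.

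\begin{lemma}\label{green}
There are $\eta\in(0,1/2]$, $\nu\in(0,d/2)$ and $C$ such that, with
\[
K(y)=C|y|^{-\nu}e^{-\eta|y|},\qquad K_\ell(y)=\ell^{2-d}K(y/\ell),
\]
the following holds for \eqref{lin} whenever $\ell\le1$ and $|a-1|,|a'-1|\le\eta$.
\begin{itemize}
\item[(i)] $|z|\le K_\ell*|F|$.
\item[(ii)] There is a function $\Gamma_{a,x}$, supported in $B(x,1/2)$ and depending only on $a,x,\ell$, such that if $\kappa=0$ on $B(x,1)$, then
\[
\Big|z(x)-\int\Gamma_{a,x}F\Big|\le C\ell^3\Big(\|z\|_\infty+\int_{B(x,1)}|F|\Big).
\]
\item[(iii)] Let $0<\rho\le1/2$. Suppose that $|a(y)-a'(y)|\le\delta$ and $|a(y)-a(y')|\le\delta$ for all $y,y'\in B(x,1)$ with $|y-y'|\le\rho$. Then
\[
|\Gamma_{a,x}-\Gamma_{a',x}*\vartheta_\rho|\le(C\delta K_\ell*\vartheta_\rho+e_{\ell,\rho})(\cdot-x),
\]
where $e_{\ell,\rho}\ge0$ depends only on $\ell,\rho$, and $\|e_{\ell,\rho}\|_2\to0$ as $\rho\to0$.
\end{itemize}
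\end{lemma}

\begin{proof}
We first construct a Green function for $\ell=1$ and merely measurable $a$. Let $s=(d+1)/2$, and consider the Banach space of functions $v\in W^{1,1}_{\rm loc}$ with
\[
\|v\|_*=\big\||y|^s(|v|+|\nabla v|)\big\|_{L^{12}}<\infty .
\]
It contains the fundamental solution $G$ of $1-\Delta$. As $0<12s<11d$, the weight $|y|^{12s}$ is in the Muckenhoupt class $A_{12}$. By the weighted Mikhlin theorem \citep{KW}, the operators $\partial^\alpha(1-\Delta)^{-1}$, $|\alpha|\le2$, are bounded on $L^{12}(|y|^{12s}dy)$. With $b(y)=\eta y/|y|$, define
\[
P_av=(1-\Delta)^{-1}\Big[(a-1)v+ab\cdot(\nabla v-bv)-\dv\big((a-1)\nabla v-abv\big)\Big].
\]
For small $\eta$ we have $\|P_a\|\le1/2$ and $\|P_a-P_{a'}\|\le C\|a-a'\|_\infty$. Thus $v_a=(1+P_a)^{-1}G$ satisfies
\[
\|v_a\|_*\le C,\qquad\|v_a-v_{a'}\|_*\le C\|a-a'\|_\infty .
\]
For compactly supported Lipschitz $\zeta$ it also satisfies
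\[
\int a\big(v_a\zeta+(\nabla v_a-bv_a)\cdot(\nabla\zeta+b\zeta)\big)=\zeta(0).
\]
Put $g_a=e^{-\eta|y|}v_a$. H\"older's inequality gives
\begin{equation}\label{gtail}
\int_{|y|>r}(|g_a|+|\nabla g_a|)\le Ce^{-\eta r/2},\qquad r\ge0 .
\end{equation}
Replacing $\zeta$ by $e^{-\eta|y|}\zeta$ shows that $\int a(g_a\zeta+\nabla g_a\cdot\nabla\zeta)=\zeta(0)$. By \eqref{gtail} this extends to all bounded Lipschitz $\zeta$.

Let $\nu=s-1+d/12$, so that $\nu=2/3$ for $d=2$ and $\nu=5/4$ for $d=3$. By Morrey's inequality, $|v(y)|\le C|y|^{-s}\|v\|_*$ for $|y|\ge1$, and the oscillation of $v$ on $\{r/2\le|y|\le r\}$ is at most $Cr^{-\nu}\|v\|_*$. Summing over dyadic annuli gives $|v(y)|\le C|y|^{-\nu}\|v\|_*$ for all $y\ne0$. Therefore, with a suitable constant in $K$,
\begin{equation}\label{gbound}
2|g_a|\le K,\qquad|g_a-g_{a'}|\le\|a-a'\|_\infty K .
\end{equation}
Morrey's inequality also shows that the family $\{g_a\}$ is equicontinuous on compact subsets of $\R^d\setminus\{0\}$. For general $x$ and $\ell$, the function $g(y)=\ell^{2-d}g_{a(x+\ell\,\cdot)}((y-x)/\ell)$ satisfies
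\begin{equation}\label{grep}
\int a(\ell^{-2}g\zeta+\nabla g\cdot\nabla\zeta)=\zeta(x).
\end{equation}

(i) Let $\bar z\in\mathcal C$ solve $(\ell^{-2}-L_a)\bar z=|F|$. The maximum principle gives $|z|\le\bar z$, and \eqref{grep} with $\zeta=\bar z$ gives $\bar z(x)=\int ag|F|$.

(ii) Let $g$ now belong to the coefficient that equals $a$ on $B(x,1)$ and $1$ elsewhere. Let $\chi$ be the translate to $x$ of a fixed smooth cutoff, equal to $1$ on $B(x,1/4)$ and supported in $B(x,1/2)$. Put $\Gamma_{a,x}=a\chi g$. Taking $\zeta=\chi z$ in \eqref{grep} and testing \eqref{lin} with $a\chi g$, we get
\[
z(x)-\int\Gamma_{a,x}F=\int a\,\nabla\chi\cdot(z\nabla g-g\nabla z).
\]
Caccioppoli's inequality gives $\int_{B(x,1/2)}|\nabla z|^2\le C\|z\|_\infty(\|z\|_\infty+\int_{B(x,1)}|F|)$. On $\{|y-x|\ge1/4\}$, both $\sup|g|$ and $\int|\nabla g|$ are exponentially small in $1/\ell$, by \eqref{gtail} and \eqref{gbound}. This proves (ii).

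(iii) Write $\Gamma_{a,x}=ah$ and $\Gamma_{a',x}=a'h'$. The difference to be estimated is
\[
a(h-h*\vartheta_\rho)+\big[a(h*\vartheta_\rho)-(ah)*\vartheta_\rho\big]+(ah-a'h')*\vartheta_\rho .
\]
By \eqref{gbound}, the last two terms are bounded by $C\delta(K_\ell*\vartheta_\rho)(\cdot-x)$. Let $e_{\ell,\rho}(\cdot-x)$ be the supremum of $2|h-h*\vartheta_\rho|$ over all admissible $a$. By equicontinuity, $e_{\ell,\rho}\to0$ away from the origin. It is dominated by $K_\ell+K_\ell*\vartheta_\rho$, which converges in $L^2$. Hence $\|e_{\ell,\rho}\|_2\to0$.
\end{proof}

We now introduce $w$. By \eqref{A} we can choose $\gamma>0$ with $2-2\gamma>d/2+d/p$. Put
\[
\eps_N=N^{-\gamma},\qquad M=N^2\eps_N^2,\qquad\eta_0=\eta/8,\qquad
\beta(s)=\frac{2M}{\eta_0}\operatorname{sgn}(s)(|s|-\eta_0)_+ .
\]
Let $V$ be $\xi_N$ truncated at $\pm M$. By Markov's inequality, $V=\xi_N$ on any given ball with probability tending to one. For $\rho\in[0,1/2]$, $|c|\le M$ and a scale $\ell$, consider
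\begin{equation}\label{hj}
\ell^{-2}w+\beta(w)-\Delta w-|\nabla w|^2=c-V*\vartheta_\rho\quad\text{on }\R^d .
\end{equation}

\begin{lemma}\label{exist}
For every configuration, \eqref{hj} has a unique solution $w\in\mathcal C$ with $|w|\le2\eta_0$. It is nondecreasing in $c$ and satisfies $|w|\le2M\ell^2$. For two configurations and the same $c$,
\begin{equation}\label{lip}
|w-\tilde w|\le K_\ell*\vartheta_\rho*|\xi_N-\tilde\xi_N| .
\end{equation}
There is a deterministic $c_\ell=c_{\ell,\rho,N}\in[-M,M]$ whose solution $w_\ell$ satisfies $Ew_\ell(0)=0$ and
\begin{equation}\label{l2}
\sup_x\big(Ew_\ell(x)^2\big)^{1/2}\le C(\ell^{1/2}+\eps_N).
\end{equation}
\end{lemma}

\begin{proof}
With $F=c-V*\vartheta_\rho$ and $\psi=e^w$, the equation reads
\[
-\Delta\psi=\psi\big(F-\ell^{-2}\log\psi-\beta(\log\psi)\big).
\]
Let $s$ solve $\ell^{-2}s+\beta(s)=2M$. Then $s\le\min(2\eta_0,2M\ell^2)$, and the constants $e^{-s}$ and $e^s$ are a subsolution and a supersolution. Add $\Lambda\psi$ to both sides, with $\Lambda$ so large that the right side increases in $\psi\in[e^{-s},e^s]$. Monotone iteration with $(\Lambda-\Delta)^{-1}$ then gives a solution between these constants. It satisfies $|\Delta\psi|\le CM$. The interpolation inequality $\|\nabla\psi\|_\infty^2\le C\|\psi\|_\infty\|\Delta\psi\|_\infty$ yields $|\nabla w|\le CN\eps_N$.

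If $w,\tilde w$ are solutions with right sides $F,\tilde F$, then
\begin{equation}\label{diff}
(\ell^{-2}+\kappa-L_a)(w-\tilde w)=F-\tilde F,\qquad
a=e^{w+\tilde w},\quad\kappa=\frac{\beta(w)-\beta(\tilde w)}{w-\tilde w}\ge0,
\end{equation}
where $0/0=0$. Here $|a-1|\le\eta$, so the maximum principle and Lemma \ref{green}(i) apply. They give uniqueness, \eqref{lip}, and monotone continuous dependence on $c$.

Since $w\le0$ for $c=-M$ and $w\ge0$ for $c=M$, the constant $c_\ell$ exists. By uniqueness, $w_\ell$ is stationary under $N^{-1}\Z^d$, so the gradient bound gives $|Ew_\ell(x)|\le C\eps_N$ for all $x$. Finally, \eqref{lip} and Lemma \ref{convex}(i) give $\Var w_\ell(x)\le C\|K_\ell\|_2^2\le C\ell$.
\end{proof}

Suppose $w=w_\ell$ satisfies $|w|\le\eta_0$ on $D$, so that $\beta(w)=0$ there. Integration by parts gives, for $v\in H^1_0(D)$,
\begin{equation}\label{ground}
\int|\nabla(e^wv)|^2+(V*\vartheta_\rho-c_\ell)(e^wv)^2=\int e^{2w}\big(|\nabla v|^2-\ell^{-2}wv^2\big).
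\end{equation}
The right side involves neither the potential nor derivatives of $w$. The next lemma shows that this situation is typical.

\begin{lemma}\label{sup}
There are $\ell_0,N_0,C_1$ such that, for $N\ge N_0$, all scales $\ell\le\ell_0$ and all $\rho\in[0,1/2]$,
\begin{equation}\label{cstep}
\ell^2|c_{2\ell}-c_\ell|\le C_1(\ell^{1/2}+\eps_N).
\end{equation}
Moreover, for every ball $B$ and every $q\ge1$,
\begin{equation}\label{supeq}
\limsup_{N\to\infty}P\Big(\sup_B|w_\ell|>\ell^{1/4}\Big)\le C\ell^q .
\end{equation}
\end{lemma}

\begin{proof}
Put $S_\ell=\ell^{-2}K_{2\ell}*|w_\ell|$. For a cube $Q$ of side $\ell$ and centre $x_Q$, let $T_Q=\sup_QS_\ell$. Since $\nu<d/2$, the Cauchy--Schwarz inequality gives
\[
T_Q^2\le C\ell^{-d}\int e^{-\eta|y-x_Q|/(2\ell)}w_\ell(y)^2dy,\qquad
\ell^{-2}(K_{2\ell}*K_\ell)(y)\le C\ell^{2-d}e^{-\eta|y|/(4\ell)} .
\]
The first bound and \eqref{l2} show that
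\begin{equation}\label{mean}
ET_Q\le C_0(\ell^{1/2}+\eps_N).
\end{equation}
The second bound and \eqref{lip} show that $T_Q$ is $k$-Lipschitz with $k=C\ell^{2-d}e^{-\eta|\cdot-x_Q|/(4\ell)}*\vartheta_\rho$. Cover $B$ by at most $C\ell^{-d}$ such cubes and apply Lemma \ref{max}. We obtain
\begin{equation}\label{ssup}
\sup_BS_\ell\le C\ell^{1/3}+J_\ell,\qquad J_\ell\ge0,\quad EJ_\ell\le C(\ell^q+\pi_{N,\ell}+\eps_N).
\end{equation}

Let $w'$ solve \eqref{hj} at scale $2\ell$ with a constant $c\in[-M,M]$. The penalty $\beta$ does not depend on the scale. Hence, as in \eqref{diff},
\[
\big((2\ell)^{-2}+\kappa-L_a\big)(w'-w_\ell)=c-c_\ell+\tfrac34\ell^{-2}w_\ell .
\]
Let $\omega$ solve the same linear equation with right side $(2\ell)^{-2}$. Then $0\le\omega\le1$, and Lemma \ref{green}(i) gives
\begin{equation}\label{step}
|w'-w_\ell-4\ell^2(c-c_\ell)\omega|\le S_\ell .
\end{equation}

We prove \eqref{cstep} with $C_1=2C_0$ by induction, starting from the smallest scale, where the solution is bounded by $8\eps_N^2$. If \eqref{cstep} holds at all scales $\ell'<\ell$, then \eqref{step} gives
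\begin{equation}\label{tele}
\sup_B|w_\ell|\le8\eps_N^2+\sum_{\ell'<\ell}\Big(4C_1(\ell'^{1/2}+\eps_N)+\sup_BS_{\ell'}\Big).
\end{equation}
Suppose that $c_{2\ell}>c:=c_\ell+C_1\ell^{-2}(\ell^{1/2}+\eps_N)$. Then $|c|\le M$, and we take the corresponding $w'$. For $B=B(0,1)$, \eqref{ssup}--\eqref{tele} yield
\[
E\sup_B(|w_\ell|+|w'|)\le C\Big(\ell^{1/3}+\eps_N\log N+\sum_{\ell'}\pi_{N,\ell'}\Big)\le\frac{\eta_0}2,
\]
provided $\ell_0$ is small and $N_0$ is large. Thus $\kappa=0$ on $B(0,1)$ with probability at least $1/2$. The function $1-\omega$ solves the linear equation with right side $\kappa$. On this event, Lemma \ref{green}(ii) therefore gives $1-\omega(0)\le C\ell^3\le1/2$, again for small $\ell_0$. So $E\omega(0)\ge1/4$. By \eqref{mean} and \eqref{step},
\[
Ew'(0)\ge(C_1-C_0)(\ell^{1/2}+\eps_N)>0=Ew_{2\ell}(0).
\]
This contradicts monotonicity in $c$. The lower bound on $c_{2\ell}$ follows in the same way, which proves \eqref{cstep}.

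Now \eqref{tele} holds for every ball and every scale $\ell\le\ell_0$. Together with \eqref{ssup}, it gives $\sup_B|w_\ell|\le C\ell^{1/3}+J$ with $J\ge0$ and $\limsup_NEJ\le C\ell^q$. As $q$ is arbitrary, Markov's inequality proves \eqref{supeq}.
\end{proof}

From now on we write $w_\ell^\rho$ and $c_\ell^\rho$ to display the mollification. Call a family of events, indexed by $N$, $\rho>0$ and $\ell$, \emph{negligible} if for every $q$ their probabilities satisfy
\[
\limsup_{\rho\to0}\limsup_{N\to\infty}P(\cdot)=O(\ell^q)\qquad\text{as }\ell\to0 .
\]

\begin{lemma}\label{moll}
For every ball $B$, the events $\{\sup_B|w_\ell^0-w_\ell^\rho|>\ell^{9/4}\}$ are negligible.
\end{lemma}

\begin{proof}
We first find $b>0$ such that, for every ball $B'$ and outside negligible events, both $w=w_\ell^0$ and $w=w_\ell^\rho$ satisfy
\begin{equation}\label{mod}
|w(y)|\le\eta_0,\qquad|w(y)-w(y')|\le\ell^3\qquad(y,y'\in B',\ |y-y'|\le\ell^b).
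\end{equation}
Omit the superscript and put $\ell'=\ell^{16}$. By \eqref{supeq} we may assume that $|w_\ell|\le\eta_0$ and $|w_{\ell'}|\le\ell^4\le\eta_0$ on a larger ball. There the penalty vanishes, and
\[
-L_a(w_\ell-w_{\ell'})=c_\ell-c_{\ell'}-\ell^{-2}w_\ell+\ell'^{-2}w_{\ell'},\qquad a=e^{w_\ell+w_{\ell'}} .
\]
By \eqref{cstep}, the right side is bounded by $C\ell'^{-2}$. Apply the De Giorgi--Nash estimate \citep[Theorem 8.24]{GT} on balls of radius $\ell'$. It bounds the increments of $w_\ell-w_{\ell'}$ by $C(|y-y'|/\ell')^\alpha$, where $\alpha>0$ depends only on $d$. So \eqref{mod} holds for small $\ell$ with $b=16+4/\alpha$.

Let $z=w_\ell^0-w_\ell^\rho$. We show by induction on $n=0,\dots,9$ that $\{\sup_B|z|>\ell^{n/4}\}$ is negligible for every ball $B$. The case $n=0$ is trivial. Assume the claim for some $n\le8$, and put $\delta=\ell^{n/4}\ge\ell^2$. Given $B$, let $B'$ be the concentric ball whose radius is larger by $2$. Let $\mathcal A$ be the set of configurations for which \eqref{mod} holds and $|z|\le\delta$ on $B'$. Its complement is negligible.

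Take $X,\tilde X\in\mathcal A$, $x\in B$ and $\rho\le\ell^b$. The differences $w_\ell^0-\tilde w_\ell^0$ and $w_\ell^\rho-\tilde w_\ell^\rho$ solve \eqref{diff} with right sides $\tilde V-V$ and $(\tilde V-V)*\vartheta_\rho$. In both equations $\kappa=0$ on $B(x,1)$. Their coefficients $a=\exp(w_\ell^0+\tilde w_\ell^0)$ and $a'=\exp(w_\ell^\rho+\tilde w_\ell^\rho)$ satisfy the hypothesis of Lemma \ref{green}(iii), with $C\delta$ in place of $\delta$. Parts (ii) and (iii) of that lemma give
\begin{equation}\label{zlip}
|z(x)-\tilde z(x)|\le\int k(y-x)|V-\tilde V|(y)\,dy+C\ell^3,
\end{equation}
where $k=(C\delta K_\ell*\vartheta_\rho+e_{\ell,\rho}+C\ell^3)1_{B(0,2)}$ is deterministic. For $\rho$ small enough, depending on $\ell$, we have $\|k\|_2\le C\delta\ell^{1/2}$.

For an arbitrary configuration, let $T_x$ be the number
\[
\inf_{\tilde X\in\mathcal A}\Big\{\tilde z(x)+\int k(y-x)|V-\tilde V|(y)\,dy\Big\}
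\]
truncated at $\pm1$. This statistic is $k(\cdot-x)$-Lipschitz. By \eqref{zlip}, $|T_x-z(x)|\le C\ell^3$ on $\mathcal A$. The proof of Lemma \ref{exist} showed that $|Ez(x)|\le C\eps_N$, so
\begin{equation}\label{tmean}
|ET_x|\le C\eps_N+C\ell^3+2P(\mathcal A^c).
\end{equation}
Put $t=\delta\ell^{1/3}$, and let $\mathcal N$ be centred normal with variance $u(0)\|k\|_2^2$. Lemmas \ref{convex}(i) and \ref{clt} give, for every $m\ge2$,
\[
\limsup_{N\to\infty}P(|T_x-ET_x|>4t)\le t^{-2}E\phi_t(\mathcal N)\le t^{-m}E|\mathcal N|^m\le C\ell^{m/6}.
\]
Apply this at the points of an $\ell^b$-net of $B$ with at most $C\ell^{-bd}$ elements, and use \eqref{mod} and \eqref{tmean}. Outside negligible events,
\[
\sup_B|z|\le4\delta\ell^{1/3}+C\ell^3\le\delta\ell^{1/4}
\]
for small $\ell$. This completes the induction.
\end{proof}

We can now prove the limit theorem.

\begin{theorem}\label{main}
Let $d\in\{2,3\}$, and let $\{X_j,j\in\Z^d\}$ be a centred, strictly stationary, associated field satisfying \eqref{A}. Let $f$ be $1$-Lipschitz, with $Ef(X_0)=0$ and $\sigma^2>0$, and let $D$ be a bounded domain. Then there are constants $C_N$ such that
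\[
H[\xi_N]+C_N\xrightarrow{\ \mathcal L\ }\mathcal H_\sigma\qquad\text{as }N\to\infty
\]
in the metric $\dist$, and in particular in the norm resolvent sense.
\end{theorem}

\begin{proof}
Put $\Lambda=\ell^{-2}$, $w=w_\ell^0$, $w'=w_\ell^\rho$, and
\[
H=H[\xi_N]-c_\ell^0,\qquad H'=H[\xi_N*\vartheta_\rho]-c_\ell^\rho .
\]
Let $\mathcal G$ be the event that $V=\xi_N$ within distance $1$ of $D$, and that $|w|,|w'|\le\eta_0$ and $|w-w'|\le\ell^{9/4}$ on $D$. Its complement is negligible by Lemmas \ref{sup} and \ref{moll}.

On $\mathcal G$, \eqref{ground} gives $(H+\Lambda)^{-1}=e^wA_w^{-1}e^w$, where $A_w:H^1_0(D)\to H^{-1}(D)$ has the quadratic form $\int e^{2w}(|\nabla v|^2+\Lambda(1-w)v^2)$. The same holds for $H'$ and $w'$. Give $H^1_0(D)$ the norm $(\int|\nabla v|^2+\Lambda v^2)^{1/2}$. Then both forms are coercive with constant $1/2$, their difference has norm at most $C\ell^{9/4}$, and the embedding into $L^2(D)$ has norm at most $\ell$. Consequently
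\[
\|(H+\Lambda)^{-1}-(H'+\Lambda)^{-1}\|\le C\ell^{17/4},\qquad
\lambda_1(H),\lambda_1(H')\in[-\Lambda/2,C\Lambda].
\]
In particular, $|\lambda_1(H)-\lambda_1(H')|\le C\ell^{1/4}$. For real $b$ we have the identity
\[
(H+b+i)^{-1}-(H'+b+i)^{-1}
=\frac{H+\Lambda}{H+b+i}\Big[(H+\Lambda)^{-1}-(H'+\Lambda)^{-1}\Big]\frac{H'+\Lambda}{H'+b+i}.
\]
If $|b|\le C\Lambda$, the two outer factors have norm $O(\Lambda)$, and so
\begin{equation}\label{close}
\dist(H+b,H'+b)\le C\ell^{1/4}\quad\text{on }\mathcal G .
\end{equation}

For fixed $\rho>0$, $\xi_N*\vartheta_\rho$ converges in law to $\sigma\xi*\vartheta_\rho$ in $C(\overline D)$. Indeed, Lemma \ref{clt} gives the finite-dimensional distributions, and tightness follows from Sobolev's inequality because every derivative has bounded variance. Choose $b=c_\ell^\rho+b_\rho$, so that $H'+b=H[\xi_N*\vartheta_\rho]+b_\rho$. By Lemma \ref{limit}, this operator converges in law to $\mathcal H_\sigma$ as $N\to\infty$ and then $\rho\to0$.

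Take $\ell$ small, then $\rho$ small, then $N$ large. With positive probability, $\mathcal G$ occurs and $|\lambda_1(H'+b)|\le C$. Since $b=\lambda_1(H'+b)-\lambda_1(H')$ is deterministic, it follows that $|b|\le C\Lambda$. Thus \eqref{close} applies.

We have shown that for every $\eps>0$ and all large $N$, the law of some deterministic shift of $H[\xi_N]$ is within Prokhorov distance $\eps$ of the law of $\mathcal H_\sigma$. It remains to choose shifts $C_N$ that minimize this distance up to $1/N$.
\end{proof}

\begin{remark}
Let $f\ll\tilde f$, as for the first projection in \citet{GD}. Then $f$ is a $1$-Lipschitz function of $\tilde f$, and $\{\tilde f(X_j)\}$ is associated. The theorem therefore holds for such $f$ when \eqref{A} is imposed on the centred field $\tilde f(X_j)-E\tilde f(X_0)$.
\end{remark}

\begin{remark}
The proof does not compute the constants $C_N$. They cancel in eigenvalue gaps and have no effect on eigenfunctions.
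\end{remark}

\begin{remark}
Several ingredients have precedents. Exponential transforms were used for this model by \citet{HL} and \citet{MZ}. Without $\beta$, \eqref{hj} is the discounted equation from the homogenization of viscous Hamilton--Jacobi equations; see \citet{LS}. \citet{GO} bound fluctuations through the Green function of a linearized equation. Fixing the mean by renormalization and controlling the rest by sensitivity to the noise is the strategy of \citet{LOTT} and \citet{HS24}. Here it is applied to the solution itself. The penalty makes the sensitivity bound \eqref{lip} deterministic, so that association can take the place of a spectral gap inequality.
\end{remark}

\section{Applications and counterexamples}\label{s4}

\subsection{Eigenvalues and the parabolic Anderson model}

\begin{theorem}
Under the assumptions of Theorem \ref{main}, the eigenvalues $\lambda_n(H[\xi_N])+C_N$, $n\ge1$, converge jointly in law to those of $\mathcal H_\sigma$. For each $t>0$, $e^{-t(H[\xi_N]+C_N)}$ converges in law to $e^{-t\mathcal H_\sigma}$ in operator norm.
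\end{theorem}

\begin{proof}
A sequence that converges in $\dist$ is uniformly bounded below and converges in the norm resolvent sense. Its eigenvalues and semigroups therefore converge. Apply the continuous mapping theorem.
\end{proof}

\subsection{Ising potentials}

Let $X_j$ be the centred spins of the nearest-neighbour ferromagnetic Ising model on $\Z^2$ or $\Z^3$, in the plus state at any positive non-critical temperature. This field is bounded, stationary and associated. Its covariances decay exponentially; see \citet{DGR}. Theorem \ref{main} applies with $f(x)=x$, and $\sigma^2$ is the sum of the truncated two-point function. No estimate on higher correlations is needed.

\subsection{Sharpness of the covariance conditions}

The examples use rare large blocks, as do those of \citet{He} and \citet{Bi} for sums of associated variables.

\begin{theorem}\label{sharp}
Let $f(x)=x$. In each of the following cases there is a centred stationary associated field for which $\lambda_1(H[\xi_N])+C_N$ is not tight, whatever the constants $C_N$.
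\begin{itemize}
\item[(a)] $d=2$, $X_0$ is bounded and $u(r)=O(\log^{-2}r)$.
\item[(b)] $d=3$, $X_0$ is bounded and $u(r)=O(r^{-6})$.
\item[(c)] $d=3$, $E|X_0|^p<\infty$ and $u(r)=O(r^{-\theta})$, for any given $p\in(6,\infty)$ and $\theta<6p/(p-6)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $b=0$ in (a) and (b). In (c), choose $b\in[0,9/(p-6))$ with $6+4b\ge\theta$. Let $A$ be a large absolute constant. We choose integers $R_n$ recursively, growing as fast as required below, and put $h_n=R_n^b$. Take integers $N_n$ with
\[
R_n^2\sim\frac{AN_n}{\log N_n}\quad(d=2),\qquad h_nR_n^2\sim AN_n^{1/2}\quad(d=3).
\]
Independently for all $n$ and $i\in\Z^d$, declare $i+\{0,\dots,R_n-1\}^d$ a \emph{block of level $n$} with probability $N_n^{-d}$. We require $\sum_n(R_n/N_n)^d\le1/4$. Let $Y_j$ be the largest $h_n$ for which $j$ lies in a block of level $n$, and let $Y_j=0$ if there is none. With independent symmetric signs $\zeta_j$, put
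\[
X_j=\zeta_j-Y_j+EY_0 .
\]
This field is stationary. It is associated because it increases in the signs and decreases in the independent block indicators.

We have $Y_j\ll\sum_nh_n\#\{\text{blocks of level $n$ containing }j\}$. By Lemma \ref{newman}, for $r\ge1$,
\[
u(r)\le\sum_{n:R_n>r}h_n^2R_n^{2d}N_n^{-d}.
\]
The summand is $O(\log^{-2}R_n)$ for $d=2$ and $O(R_n^{-6-4b})$ for $d=3$. If $R_{n+1}\ge R_n^2$, the stated bounds on $u$ follow. In (c) we also have $EY_0^p\le\sum_nh_n^pR_n^3N_n^{-3}\le C\sum_nR_n^{b(p-6)-9}<\infty$.

The centred field built from the signs and the levels below $n$ is bounded and has finite range, so it satisfies \eqref{A}. Apply Lemma \ref{sup} to it with $\rho=0$. There is a number $\ell_n$, determined by the lower levels, such that for all large $N$, with probability at least $1-1/n$, its potential is unaffected by truncation on $D$ and $w=w_{\ell_n}$ satisfies $|w|\le\eta_0$ there. Take $N=N_n$ this large. On that event, \eqref{ground} gives a deterministic constant $a_n$ such that
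\begin{equation}\label{ray}
\Bigg|\lambda_1(H[\xi_N])-a_n-\inf_{0\ne v\in H^1_0(D)}\frac{\int e^{2w}(|\nabla v|^2-Wv^2)}{\int e^{2w}v^2}\Bigg|\le\ell_n^{-2}.
\end{equation}
Here $W(x)\ge0$ is $N^{d/2}$ times the increase in $Y_{\lfloor Nx\rfloor}$ due to the levels $n,n+1,\dots$.

If $R_n$ grows fast enough, then with probability bounded below, uniformly in $n$, no block of these levels meets $\{\lfloor Nx\rfloor:x\in D\}$. In that case $W=0$ on $D$, and the infimum in \eqref{ray} is nonnegative.

On the other hand, fix a closed ball in $D$. For large $n$, with probability bounded below, some block of level $n$ rescales to a cube $Q$ of side $s=R_n/N$ in this ball. Given the blocks of level $n$, Markov's inequality shows that with probability at least $1/2$ the lower levels cover at most half of $Q$. Then
\[
\int_QW\ge\tfrac12h_nR_n^dN^{-d/2}\sim
\begin{cases}A/(2\log N),&d=2,\\ As/2,&d=3.\end{cases}
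\]
Take a test function with $v=1$ on $Q$. For $d=3$, let it vanish outside the doubled cube, so that $\int|\nabla v|^2\le Cs$ and $\int v^2\le Cs^3$. For $d=2$, let it decrease logarithmically between the radii $s$ and $\sqrt s$, so that $\int|\nabla v|^2\le C/\log N$ and $\int v^2\le Cs$. Since $1/2\le e^{2w}\le2$, for $A$ large enough the infimum in \eqref{ray} is at most $-s^{-2}/C$ if $d=3$, and at most $-1/(Cs\log N)$ if $d=2$. Both bounds tend to $-\infty$ as $R_n\to\infty$. Choose $R_n$ so that they are below $-n-2\ell_n^{-2}$.

For large $n$, the variable $\lambda_1(H[\xi_{N_n}])$ thus lies in each of two half-lines at distance $n$ from one another, with probabilities bounded below. No centring makes such a sequence tight.
\end{proof}

\begin{remark}
Every field in Theorem \ref{sharp} has $u(0)<\infty$, so $\xi_N$ converges to white noise by Lemma \ref{clt}. In dimensions two and three, summable covariances therefore determine the limit of linear statistics of an associated field, but not the limit of its spectrum.
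\end{remark}

\end{document}
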